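\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\SE}{\mathbf{SE}}
\newcommand{\GL}{\mathbf{GL}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\etal}{\textit{et al.}~}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vecop}{vec}
\DeclareMathOperator{\dist}{dist}

\title{An Observer Design for Visual Localisation and Mapping with an Unknown Time-Varying Camera Matrix on Non-Planar Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper treats visual Simultaneous Localisation and Mapping (SLAM) with a pinhole camera whose invertible $3\times3$ camera matrix is an unknown continuous function of time.
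Landmarks lie in real projective space, stay in view, and need not be labelled as points or bearings.
Velocities and images are measured exactly.
Assuming that no quadric contains the initial camera position and a fixed set of anchor landmarks (nine generic ones suffice), we derive an observer of linear complexity that converges from every initial estimate, at a prescribed exponential rate, if and only if the camera path is not planar.
On a planar path the measurements do not determine the map.
If the camera matrix is known, the same design needs no anchors and converges whenever the measurements on some bounded interval determine the map.
We also prove that, for an unknown camera matrix, eight is the least number of generic landmarks for which every non-planar path determines the map.
\end{abstract}

\section{Introduction}

In visual SLAM a robot builds a map of its surroundings from camera images and locates itself in that map \cite{cadena}.
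Observers with convergence guarantees usually take the bearings of the landmarks as their input, and converting a pixel to a bearing requires the camera matrix.
This matrix changes when the lens zooms, when the image is stabilised, or when the camera turns on a gimbal.
It is therefore natural to ask which guarantees remain when the camera matrix is neither known nor constant.

The calibrated problem has been studied in depth by the non-linear observer community.
Mahony and Hamel \cite{mahony} posed SLAM on a quotient manifold.
Van Goor \etal \cite[Theorem 5.1]{source} represented points and bearings together in $\RP^3$ and obtained almost-global convergence at $\mathcal{O}(n)$ cost for $n$ landmarks.
They assume a known camera matrix, a known type for each landmark, and persistent excitation of each point landmark.
A constant-gain design followed in \cite{constructive}.
Louren\c{c}o \etal \cite{lourenco} proved global exponential stability under uniform observability.
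Yi \etal \cite{yi,pebo} obtained globally exponentially convergent estimates of point landmarks from excitation on a single interval, and theirs is the observer closest to ours.
Boughellaba \etal \cite{boughellaba} and Bouazza \etal \cite{bouazza} have recently given almost-global observers that use inertial measurements in place of linear velocity.
All of these works use calibrated bearings.

In computer vision it is classical that uncalibrated images generically determine a scene up to a projective transformation, and that five known points in general position remove this ambiguity \cite{hz}.
Pollefeys \etal \cite{pollefeys} remove it for varying camera matrices that satisfy a constraint such as zero skew.
Hartley and Kahl \cite{hk} and Br{\aa}telund \cite{bratelund} classify the configurations where projective reconstruction fails when the camera centres are unknown.
Ottaviani and Thomas \cite{ottaviani} study the pairs of centres from which two given point sets have equivalent images.
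In our problem the centres are known from the velocity measurements and form a continuous path.

In this paper we strengthen the theorem of \cite{source}, keeping its setting of exact measurements and permanently visible landmarks.
For a known camera matrix, our observer converges from every initial estimate, needs no landmark types, and requires only an excitation condition that is also necessary.
This part is a projective version of \cite{yi}.
The main contribution is that the camera matrix may instead be an arbitrary unknown continuous function with invertible values.
We assume in this case that no quadric contains the initial position and a fixed set of anchor landmarks.
The observer then converges globally and exponentially, still at $\mathcal{O}(n)$ cost, exactly when the path is not planar.
It needs no rotation of the robot, no image derivatives, and no bound on how fast the camera matrix changes.
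The assumption on the anchors holds for nine generic landmarks.
We show that eight generic landmarks already suffice on every non-planar path if the observer may solve polynomial equations, and that seven do not suffice for any method.
To our knowledge, these results for an unknown camera matrix are new.

Several tools are borrowed.
The reduction to constant parameters by integrating the velocity is from \cite{yi}, and the use of the adjugate of a Gramian is from \cite{drem}.
Our regressor combines the eight-point method \cite{longuet}, the projective depths of Sturm and Triggs \cite{sturm}, and inverse depths referred to a first view \cite{civera}.

Section \ref{sec:prelim} fixes notation and Section \ref{sec:problem} states the problem.
Section \ref{sec:symmetry} describes the projective symmetry of the measurements and derives linear constraints that do not involve the current camera matrix.
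The observer and the main theorem are in Section \ref{sec:observer}.
Section \ref{sec:number} determines the least number of landmarks.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\vecop$ stacks the columns of a matrix.
For $a,b\in\R^3$ we write $a^\times b=a\times b$, and $\Pi_a=I_3-aa^\top/|a|^2$ if $a\neq0$.
Every $A\in\GL(3)$ satisfies
\begin{equation}\label{eq:cross}
(Aa)\times(Ab)=\det(A)\,A^{-\top}(a\times b).
\end{equation}

For a positive semi-definite $G\in\R^{r\times r}$, let $\sigma(G)$ be the product of its $r-1$ largest eigenvalues.
The function $\sigma$ is homogeneous of degree $r-1$ and non-decreasing in the semi-definite order.
If $G\theta=0$ with $\theta\neq0$, then diagonalising $G$ shows that its adjugate is
\begin{equation}\label{eq:adj}
\adj G=\sigma(G)\,\frac{\theta\theta^\top}{|\theta|^2},
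\end{equation}
and that $\sigma(G)>0$ exactly when $\theta$ spans $\ker G$.

\subsection{Real Projective Space}

We use the same letter for an element of $\RP^3$ and a representative $\eta=(p,w)\in\R^3\times\R$, and write $\simeq$ for equality up to a non-zero factor.
As in \cite{source}, $\eta$ is \emph{point-type}, with position $p/w$, if $w\neq0$, and \emph{bearing-type} otherwise.
The smooth embedding $\Xi(\eta):=\eta\eta^\top/|\eta|^2$ gives the distance
\[
\dist(\eta,\eta'):=|\Xi(\eta)-\Xi(\eta')|.
\]
Lines and planes are understood projectively.
A \emph{quadric} is given by a non-zero quadratic form on $\R^4$, up to scale, and contains the zeros of that form.
In particular, the union of two planes is a quadric.

For $x\in\R^3$ define
\[
\bar x:=(x,1)\in\R^4,\qquad C_x:=\begin{pmatrix}I_3&-x\end{pmatrix}.
\]
Then $C_x\eta=p-wx$, and $\bar x$ spans $\ker C_x$.
For $x\neq0$, the \emph{baseline} of $x$ is the line through $\bar0$ and $\bar x$.
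It consists of those $\eta$ for which $x\times C_x\eta=x\times p$ vanishes.
For $x\neq0$ and $D\in\R^{3\times3}$,
\begin{equation}\label{eq:skew}
(C_x\eta)^\top Dp=0\ \text{ for all }\eta=(p,w)
\quad\Longleftrightarrow\quad D\in\R\,x^\times .
\end{equation}
Indeed, setting $w=0$ forces $D$ to be skew-symmetric, and the coefficient of $w$ gives $x^\top D=0$.
The converse is immediate.

\section{Problem Formulation}\label{sec:problem}

\subsection{VSLAM Total Space and Kinematics}

The state consists of a pose $P\in\SE(3)$, with rotation $R$ and position $x$, and landmarks $\eta_1,\dots,\eta_n\in\RP^3$.
It evolves by
\[
\dot P=PU,\qquad \dot\eta_i=0,
\]
where the velocity $U(t)\in\mathfrak{se}(3)$ is piecewise continuous and measured.
States that differ by a rigid change of reference frame define the same element of the SLAM manifold \cite{mahony,source}.
We use throughout the unique frame in which $P(0)=I_4$, and call the list $(\eta_i)$ in this frame the \emph{map}.

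The \emph{path} up to time $T$ is the compact connected set $\Gamma_T:=\{x(t)\mid 0\le t\le T\}$, which contains the origin.
As in \cite{source}, the camera centre is at $x(t)$ and never coincides with a landmark.

\subsection{System Output}

Let the camera matrix $K:[0,\infty)\to\GL(3)$ be continuous.
The image of landmark $i$ is
\begin{equation}\label{eq:output}
y_i\simeq K\begin{pmatrix}I_3&0\end{pmatrix}P^{-1}\eta_i=B\,C_x\eta_i\in\RP^2,
\qquad B:=KR^\top .
\end{equation}
It is represented by a unit vector of arbitrary sign.
We consider two cases.

\begin{description}
\item[Case C (calibrated).]
The matrix $K(t)$ is known.
Any of the bearing-type landmarks may be \emph{declared} as such.
The types of the other landmarks are unknown.
\item[Case U (uncalibrated).]
The matrix $K(t)$ and all landmark types are unknown.
For a fixed $m\le n$, no quadric contains $\bar0$ and all of the \emph{anchors} $\eta_1,\dots,\eta_m$.
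\end{description}

Quadratic forms on $\R^4$ form a space of dimension ten.
The assumption in Case U therefore requires $m\ge9$, and for $m=9$ it holds outside a proper algebraic subset of the maps.
It has the following consequence:
\begin{equation}\label{eq:span}
\text{the anchors outside any given plane through $\bar0$ span $\R^4$.}
\end{equation}
Otherwise two planes would cover $\bar0$ and all the anchors.

We say that the map is \emph{determined on $[0,T]$} if no other map produces the same outputs on $[0,T]$ for the same $U$.
When $K$ is known, the other map must use the same $K$ and respect the declared types.
When $K$ is unknown, it may use any continuous invertible camera matrix.

\section{Symmetry of the Uncalibrated Problem}\label{sec:symmetry}

\subsection{Symmetry of the Output}

A projective transformation that fixes every point of the path can be absorbed into an unknown camera matrix.
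The first lemma says when such transformations exist.

\begin{lemma}\label{lem:symmetry}
(a) If $\Gamma_T$ is not planar and $H\in\R^{4\times4}$ satisfies $C_xH\bar x=0$ for all but finitely many $x\in\Gamma_T$, then $H$ is a multiple of $I_4$.

(b) If $\Gamma_T$ lies in a plane that does not contain $\eta_i$, then there is an invertible $H$ that fixes this plane pointwise, with $H\eta_i\not\simeq\eta_i$, such that the map $(H\eta_j)$ produces the same outputs on $[0,T]$ for a suitable continuous camera matrix.
\end{lemma}

\begin{proof}
(a) The set $\Gamma_T$ is connected and is not a single point, so it has no isolated points.
By continuity, $C_xH\bar x=0$ on all of $\Gamma_T$.
Thus $H\bar x=\lambda(x)\bar x$, where $\lambda(x)$ is the last entry of $H\bar x$.
The function $\lambda$ is continuous and takes values in the finite spectrum of $H$, so it is constant.
The vectors $\bar x$ span $\R^4$, and hence $H=\lambda I_4$.

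(b) Let the plane be $h^\top\eta=0$, choose $v\neq0$ with $h^\top v=0$, and put $H=I_4+vh^\top$.
This matrix is invertible, fixes the plane pointwise, and moves $\eta_i$.
For $x\in\Gamma_T$ the kernel of $C_xH^{-1}$ is spanned by $\bar x$.
Therefore $C_xH^{-1}=A_xC_x$, where $A_x$ consists of the first three columns of $C_xH^{-1}$ and is invertible.
The camera matrix $K'=BA_xR$ gives $K'R^\top C_xH\eta_j=BC_x\eta_j$ for every $j$.
\end{proof}

\begin{lemma}\label{lem:twoviews}
Let $x\neq0$, and let $\eta_j=(p_j,w_j)$ be vectors that span $\R^4$.
Suppose that vectors $\eta_j'=(p_j',w_j')$ satisfy $p_j'=A_0p_j$ and $C_x\eta_j'=AC_x\eta_j$, for matrices $A_0,A$ that do not depend on $j$.
Then there is a matrix $H$ with $\eta_j'=H\eta_j$ for all $j$, and $C_xH\bar x=0$.
\end{lemma}

\begin{proof}
Subtracting the two relations gives $w_j'=x^\top(A_0p_j-AC_x\eta_j)/|x|^2$.
Hence $\eta_j'$ is a fixed linear function $H$ of $\eta_j$.
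The matrices $C_xH$ and $AC_x$ agree on a spanning set, so they are equal.
\end{proof}

\subsection{Linear Constraints on the Map}

For each landmark we now construct a constant vector $\theta_i\neq0$, a known constant matrix $L_i$, and a matrix $\Phi_i(t)$ computed from $P(t)$ and the images, such that
\begin{equation}\label{eq:regression}
\Phi_i(t)\,\theta_i=0,\qquad \eta_i=L_i\theta_i .
\end{equation}

In Case C, take $\theta_i=\eta_i$, $L_i=I_4$ and $\Phi_i=\Pi_{B^{-1}y_i}C_x$.
If landmark $i$ is a declared bearing, append the row $(0,0,0,1)$ to $\Phi_i$.

In Case U, store unit representatives $y_j^\circ$ of the first images $y_j(0)$, and let $N:=K(0)^{-1}$.
By \eqref{eq:output}, each landmark has a unique representative of the form
\[
\eta_j=(p_j,w_j),\qquad p_j=Ny_j^\circ .
\]
Let $\calI_i:=\{1,\dots,m\}\cup\{i\}$ and $\theta_i:=(\vecop N,(w_j)_{j\in\calI_i})$.
For any vector $\theta'=(\vecop N',(w_j')_{j\in\calI_i})$, define
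\[
\eta_j':=(N'y_j^\circ,w_j'),\qquad L_i\theta':=\eta_i' .
\]
At each time compute $Y\in\R^{9\times9}$, and then $F\in\R^{3\times3}$ and $u\in\R^3$ up to sign, from
\begin{equation}\label{eq:F}
Y=\sum_{j=1}^m\vecop(y_jy_j^{\circ\top})\vecop(y_jy_j^{\circ\top})^\top,\qquad
\vecop(F)\vecop(F)^\top=\adj Y,\qquad
uu^\top=\adj(FF^\top).
\end{equation}
Here $F$ is the fundamental matrix between the first and the current view, and $u$ is the epipole in the current view.
Set
\[
a_j:=|u\times y_j|^2,\qquad
\zeta_j:=\big((u\times y_j)^\top Fy_j^\circ\big)\,y_j,\qquad
W:=\sum_{j=1}^m\zeta_j\zeta_j^\top .
\]
The matrix $\Phi_i$ is defined by its action on $\theta'$:
\begin{equation}\label{eq:Phi}
\Phi_i\theta':=\Big(\det(W)\,a_l\,C_x\eta_l'-\sum_{j=1}^m\big(\zeta_j^\top\adj(W)\zeta_l\big)\,a_j\,C_x\eta_j'\Big)_{l\in\calI_i}.
\end{equation}
These formulas contain no division, so they remain valid when the robot returns to the origin or a landmark lies on the baseline.

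\begin{lemma}\label{lem:regressor}
In Case U, the matrix $\Phi_i(t)$ is well-defined and continuous in $t$, and \eqref{eq:regression} holds.
Whenever $x\neq0$, one has $a_j>0$ exactly when $\eta_j$ is off the baseline of $x$, and there is a $\kappa\neq0$ such that
\begin{equation}\label{eq:zeta}
\zeta_j=\kappa\,a_j\,BC_x\eta_j\qquad\text{for all }j.
\end{equation}
\end{lemma}

\begin{proof}
A matrix $F'$ has $\vecop F'\in\ker Y$ exactly when $y_j^\top F'y_j^\circ=0$ for all $j\le m$.
Equivalently, the quadratic form
\[
\eta=(p,w)\mapsto(C_x\eta)^\top B^\top F'N^{-1}p
\]
vanishes at the anchors.
This form always vanishes at $\bar0$, so by assumption it vanishes at the anchors only if it is identically zero.

If $x=0$, then $\ker Y$ contains $\vecop(B^{-\top}v^\times N)$ for every $v\in\R^3$.
Thus $\adj Y=0$, and $F$, $u$ and $\Phi_i$ are zero.

If $x\neq0$, then \eqref{eq:skew} shows that $\vecop(B^{-\top}x^\times N)$ spans $\ker Y$.
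By \eqref{eq:adj}, $F=\alpha B^{-\top}x^\times N$ for some $\alpha\neq0$.
Then $Bx$ spans $\ker FF^\top$, so $u=\beta Bx$ for some $\beta\neq0$.
Write $q_j=C_x\eta_j$ and $Bq_j=s_jy_j$, where $s_j\neq0$.
The vector $u\times y_j$ vanishes exactly when $x\times q_j$ does, which proves the claim about $a_j$.
Using $x\times p_j=x\times q_j$ and \eqref{eq:cross},
\[
Fy_j^\circ=\alpha B^{-\top}(x\times q_j)=\frac{\alpha}{\det B}\,(Bx)\times(Bq_j)=\kappa\,s_j\,u\times y_j,
\qquad\kappa:=\frac{\alpha}{\beta\det B}.
\]
This gives \eqref{eq:zeta}.
Multiplying block $l$ of $\Phi_i\theta_i$ by $\kappa B$ now yields $\det(W)\zeta_l-W\adj(W)\zeta_l=0$, so \eqref{eq:regression} holds.

Finally, $\Phi_i$ is a polynomial in $x$, $F$, $u$ and the $y_j$, and it is even in $F$, in $u$ and in each $y_j$ separately.
It is therefore a polynomial in $x$ and the entries of $\adj Y$, $\adj(FF^\top)$ and $y_jy_j^\top$.
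These are continuous in time and do not depend on the choices of sign.
\end{proof}

The next lemma shows that the linear constraints have no spurious solutions on any non-planar path.

\begin{lemma}\label{lem:kernel}
In Case U, suppose that $\Gamma_T$ is not planar.
If $\Phi_i(t)\theta'=0$ for all $t\in[0,T]$, then $\theta'$ is a multiple of $\theta_i$.
\end{lemma}

\begin{proof}
Fix $t\le T$ with $x=x(t)\neq0$.
By \eqref{eq:span}, the anchors off the baseline span $\R^4$.
By Lemma \ref{lem:regressor}, their vectors $\zeta_j$ span $\R^3$, so $W$ is invertible.
Dividing \eqref{eq:Phi} by $\det W$ and substituting \eqref{eq:zeta} for $\zeta_l$ gives
\[
a_l\,C_x\eta_l'=a_l\,AC_x\eta_l,\qquad
A:=\kappa\Big(\sum_{j=1}^m a_j\,C_x\eta_j'\,\zeta_j^\top\Big)W^{-1}B .
\]
Thus $C_x\eta_l'=AC_x\eta_l$ for every $l\in\calI_i$ with $\eta_l$ off the baseline.
Also $p_l'=N'N^{-1}p_l$.
Lemma \ref{lem:twoviews} provides a matrix $H_t$ with $C_xH_t\bar x=0$ and $\eta_l'=H_t\eta_l$ for all such $l$.

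The baselines at any two times $t,t'$ lie in a common plane through $\bar0$.
The matrices $H_t$ and $H_{t'}$ agree on the anchors outside this plane, so they are equal by \eqref{eq:span}.
Their common value $H$ satisfies $C_xH\bar x=0$ on $\Gamma_T\setminus\{0\}$.
Lemma \ref{lem:symmetry}(a) gives $H=\lambda I_4$.

Each landmark is off some baseline, because $\Gamma_T$ is not contained in a line.
Hence $\eta_l'=\lambda\eta_l$ for all $l\in\calI_i$, that is, $w_l'=\lambda w_l$ and $N'y_l^\circ=\lambda Ny_l^\circ$.
The vectors $y_l^\circ$ span $\R^3$ by \eqref{eq:span}, so $N'=\lambda N$.
\end{proof}

\section{Observer Design}\label{sec:observer}

\subsection{Observer Kinematics}

The group action used in \cite{source} preserves the type of each landmark, so an estimate of the wrong type cannot be corrected through it.
We instead let each landmark estimate evolve as a symmetric $4\times4$ matrix $Z_i$.
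Choose a gain $k>0$ and arbitrary initial estimates $\eta_i^\circ\in\RP^3$.
The observer is
\begin{equation}\label{eq:observer}
\begin{aligned}
\dot{\hat P}&=\hat PU, & \hat P(0)&=I_4,\\
\dot G_i&=\frac{1}{1+t}\Big(\frac{\Phi_i^\top\Phi_i}{1+|\Phi_i|^2}-G_i\Big),\qquad & G_i(0)&=0,\\
\dot Z_i&=k\,\frac{J_i-\Delta_iZ_i}{\Delta_i+e^{-t}}, & Z_i(0)&=\Xi(\eta_i^\circ),
\end{aligned}
\end{equation}
where $J_i:=L_i\adj(G_i)L_i^\top$ and $\Delta_i:=\tr J_i$.
The estimate $\hat\eta_i$ is any eigenvector for the largest eigenvalue of $Z_i$.

In the frame of Section \ref{sec:problem} one has $\hat P=P$, so $\Phi_i$ is available to the observer.
The matrix $G_i$ has size $4$ in Case C, and size at most $m+10$ in Case U.
For fixed $m$, both the number of states and the cost of evaluating \eqref{eq:observer} are $\mathcal{O}(n)$.

\subsection{Landmark Observer}

\begin{theorem}\label{th:main}
Consider the system of Section \ref{sec:problem}, in Case C or Case U, with the observer \eqref{eq:observer}.
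For $T>0$, call $\Gamma_T$ \emph{exciting} if
\begin{itemize}
\item in Case C, it is not contained in a line through an undeclared landmark;
\item in Case U, it is not contained in a plane.
\end{itemize}
The solution of \eqref{eq:observer} exists for all time, and $G_i$ and $Z_i$ are bounded.
Moreover, the following hold.
\begin{enumerate}
\item[(a)] If $\Gamma_T$ is exciting, then there is a constant $c$, depending on $k$ and the true system but not on the initial estimates, such that
\begin{equation}\label{eq:rate}
\dist(\hat\eta_i(t),\eta_i)\le c\,e^{-kt}\dist(\eta_i^\circ,\eta_i)
\end{equation}
for all $i$, all $t\ge0$ and all $\eta_i^\circ\in\RP^3$.
In addition, $\Delta_i(t)>0$ and $J_i(t)/\Delta_i(t)=\Xi(\eta_i)$ for all $t\ge T$.
\item[(b)] If $\Gamma_T$ is not exciting, then the map is not determined on $[0,T]$.
\item[(c)] The observer converges from every initial estimate if and only if $\Gamma_T$ is exciting for some $T$.
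\end{enumerate}
\end{theorem}

\begin{proof}
Integrating the equation for $G_i$ gives
\begin{equation}\label{eq:gram}
(1+t)\,G_i(t)=\int_0^t\frac{\Phi_i^\top\Phi_i}{1+|\Phi_i|^2}\,ds .
\end{equation}
Hence $0\le G_i\le I$ and $G_i\theta_i=0$.
By \eqref{eq:adj} and \eqref{eq:regression},
\begin{equation}\label{eq:J}
J_i=\Delta_i\,\Xi(\eta_i),\qquad \Delta_i=\sigma(G_i)\,\frac{|L_i\theta_i|^2}{|\theta_i|^2}\ge0 .
\end{equation}
The equation for $Z_i$ is therefore linear with continuous coefficients, and its solution is
\begin{equation}\label{eq:Z}
Z_i(t)-\Xi(\eta_i)=\rho_i(t)\big(\Xi(\eta_i^\circ)-\Xi(\eta_i)\big),\qquad
\rho_i(t):=\exp\Big(-k\int_0^t\frac{\Delta_i}{\Delta_i+e^{-s}}\,ds\Big).
\end{equation}
Since $0<\rho_i\le1$, the matrix $Z_i$ is bounded.

(a) By \eqref{eq:gram} and the continuity of $\Phi_i$, the kernel of $G_i(T)$ is the intersection of the kernels of $\Phi_i(t)$ over $t\le T$.
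We claim that it is spanned by $\theta_i$.
In Case U this is Lemma \ref{lem:kernel}.
In Case C, $\ker\Phi_i(t)$ is spanned by $\eta_i$ for a declared bearing, and by $\eta_i$ and $\bar x(t)$ otherwise.
The latter two-dimensional spaces are not all equal, since $\Gamma_T$ is not contained in a line through $\eta_i$.
This proves the claim, and so $\Delta_i(T)>0$.

Let $r$ be the size of $G_i$.
For $t\ge T$, equation \eqref{eq:gram} gives $(1+t)G_i(t)\ge(1+T)G_i(T)$, and thus
\begin{equation}\label{eq:Delta}
\Delta_i(t)\ge\Big(\frac{1+T}{1+t}\Big)^{r-1}\Delta_i(T).
\end{equation}
Together with \eqref{eq:J}, this proves the last assertion of (a).
It also gives, for all $t\ge0$,
\[
\int_0^t\Big(1-\frac{\Delta_i}{\Delta_i+e^{-s}}\Big)ds
\le T+\frac1{\Delta_i(T)}\int_T^\infty e^{-s}\Big(\frac{1+s}{1+T}\Big)^{r-1}ds=:b_i<\infty .
\]
Therefore $\rho_i(t)\le e^{kb_i}e^{-kt}$, and $b_i$ does not depend on the initial estimates.

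For a unit vector $v$ one has $|\Xi(v)-Z_i|^2=1-2v^\top Z_iv+|Z_i|^2$, so $\hat\eta_i$ minimises $|\Xi(\cdot)-Z_i|$.
It follows that
\[
\dist(\hat\eta_i,\eta_i)\le|\Xi(\hat\eta_i)-Z_i|+|Z_i-\Xi(\eta_i)|\le2|Z_i-\Xi(\eta_i)|=2\rho_i\dist(\eta_i^\circ,\eta_i).
\]
This is \eqref{eq:rate} with $c=2\max_ie^{kb_i}$.

(b) In Case C, the path lies in a line through an undeclared landmark.
Moving that landmark slightly along the line keeps it off the compact set $\Gamma_T$ and does not change its images.
In Case U, the path lies in a plane through $\bar0$.
Some anchor is outside this plane by \eqref{eq:span}, and Lemma \ref{lem:symmetry}(b) supplies a second map.
This map again satisfies the assumption of Case U, because $H$ is invertible and fixes $\bar0$.

(c) One direction is (a).
For the other, suppose that no $\Gamma_T$ is exciting.
For each $T$, the two maps in (b) give the same $J_i(T)$, and \eqref{eq:J} holds for both.
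Hence $\Delta_i(T)=0$ for any landmark on which they differ.
By \eqref{eq:Delta}, a function $\Delta_i$ that is positive once stays positive.
As there are finitely many landmarks, some $\Delta_i$ must vanish identically.
For that landmark, \eqref{eq:Z} gives $\hat\eta_i(t)=\eta_i^\circ$ for all $t$.
\end{proof}

The hypotheses of \cite[Theorem 5.1]{source} fall under Case C with all bearings declared.
Persistent excitation forces the direction of $C_x\eta_i$ to vary for each point landmark, so some $\Gamma_T$ is exciting.
The estimate \eqref{eq:rate} also controls the errors used there.
For a point landmark, $(p,w)\mapsto p/w$ is smooth near $\eta_i$, so the position error is $\mathcal{O}(e^{-kt})$ as $t\to\infty$.
For a bearing with a bearing-type initial estimate, \eqref{eq:Z} keeps the estimate bearing-type, and the angular error is $\mathcal{O}(e^{-kt})$.
Both errors have the same size in the body-fixed frame, and both bounds are uniform in the initial estimate.

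In Case U the map also yields the camera matrix at every time, up to scale.
Suppose that $K'$ solves the linear equations $y_j\times K'R^\top C_x\eta_j=0$ for $j\le m$.
Then each $C_x\eta_j$ with $j\le m$ is an eigenvector of $B^{-1}K'R^\top$.
The real eigenvectors of a non-scalar $3\times3$ matrix lie in the union of a two-dimensional and a one-dimensional subspace.
The anchors would then lie in the union of a plane and a line, contrary to \eqref{eq:span}.
Hence $K'$ is a multiple of $K(t)$.

\section{The Least Number of Landmarks}\label{sec:number}

In this section $K(t)$ and the landmark types are unknown, and the assumption on the anchors is dropped.
We call $\eta_1,\dots,\eta_8$ \emph{generic} if the following hold.
\begin{enumerate}
\item[(G1)] No four of the nine points $\bar0,\eta_1,\dots,\eta_8$ are coplanar.
\item[(G2)] Exactly one quadric contains these nine points, and it is non-singular.
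\item[(G3)] For any seven of the eight landmarks, the quadratic forms that vanish on them form a space of dimension three with finitely many common zeros in $\RP^3$.
\end{enumerate}
Each condition holds on a non-empty Zariski-open set, and hence almost everywhere.
For (G2), take general points on a non-singular quadric through $\bar0$.
For (G3), take seven vertices of a cube, for which the common complex zeros are the eight vertices.

\begin{theorem}\label{th:eight}
Let the camera matrix be unknown.
\begin{enumerate}
\item[(a)] Let $n\ge8$ and let $\eta_1,\dots,\eta_8$ be generic.
The map is determined on $[0,T]$ if and only if $\Gamma_T$ is not planar.
There is an observer with $\mathcal{O}(n)$ states that returns the exact map at every time $t$ for which $\Gamma_t$ is not planar.
Its output requires solving, for each landmark, a polynomial system of fixed size.
\item[(b)] Let $1\le n\le7$.
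For almost every map and every continuous invertible $K$, there is a smooth periodic motion, with $\Gamma_T$ non-planar for all $T>0$, on which a second map and camera matrix produce the same outputs for all time.
The two maps differ in every landmark.
\end{enumerate}
\end{theorem}

The proof of (a) adapts two classical ideas.
One is that an ambiguous pair of views gives a quadric containing a line through a camera centre \cite[Lemma 5.10]{hk}.
The other is the analysis of two cameras that give the same image \cite{buchanan}.
Elliptic quartics, which we use in (b), are known to be critical when the camera centres may change \cite{hk}.
The additional step here is to keep all centres fixed, by translating the landmarks by a point of order three.

\begin{proof}[Proof of (a)]
If $\Gamma_T$ is planar, then (G1) and Lemma \ref{lem:symmetry}(b) show that the map is not determined.
Suppose that $\Gamma_T$ is not planar.
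Fix $i$ and let $\calI=\{1,\dots,8\}\cup\{i\}$.
Let $\eta_j'\in\RP^3$ for $j\in\calI$, with $\eta_j'\not\simeq\bar0$ for $j\le8$.
Assume that for each $x\in\Gamma_T$ there is an invertible $A_x$ with
\begin{equation}\label{eq:same}
C_x\eta_j'\times A_xC_x\eta_j=0,\qquad j\in\calI .
\end{equation}
Every map with the same outputs has these properties.
We show in two steps that $\eta_j'\simeq\eta_j$ for all $j\in\calI$, and then construct the observer.

\emph{Step 1: seven landmarks are related by one matrix.}
By \eqref{eq:same} at $x=0$, we may scale $\eta_j'$ so that $p_j'=A_0p_j$ for $j\le8$.
Write the form in (G2) as $Q(\eta)=w\,\ell^\top p+Q_2(p)$.
It is non-singular, so $\ell\neq0$.
Since $\Gamma_T$ is not planar, there is an $x\in\Gamma_T$ with $\ell^\top A_0^{-1}x\neq0$.

For this $x$ and $j\le 8$, put $q_j=C_x\eta_j$.
Equation \eqref{eq:same} gives scalars $\mu_j$ with $C_x\eta_j'=\mu_jA_xq_j$, and therefore
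\begin{equation}\label{eq:mu}
x\times A_0p_j=\mu_j\,x\times A_xq_j .
\end{equation}
The quadratic form $S(\eta):=(A_xC_x\eta)^\top(x\times A_0p)$ vanishes at $\bar0$, and at the eight landmarks by \eqref{eq:mu}.
By (G2) it is a multiple of $Q$.
Now $S$ vanishes at $(A_0^{-1}x,w)$ for every $w$, while $Q$ does not, by the choice of $x$.
Hence $S=0$, and \eqref{eq:skew} gives
\[
A_x^\top x^\times A_0=\kappa\,x^\times
\]
for some $\kappa$.
The left side has rank two, so $\kappa\neq0$.
Comparing left kernels gives $A_x^{-1}x=\nu x$ with $\nu\neq0$.
Multiplying \eqref{eq:mu} by $A_x^\top$ and using \eqref{eq:cross} yields
\[
\kappa\,x\times q_j=\mu_j\,\nu\det(A_x)\,x\times q_j .
\]
Thus $\mu_j$ takes the same value for all landmarks off the baseline.
By (G1), at least seven of the eight are off the baseline, and they span $\R^4$.
Lemma \ref{lem:twoviews} gives a matrix $H\neq0$ with $\eta_j'=H\eta_j$ for seven of them.

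\emph{Step 2: this matrix is scalar.}
Let $\mathcal{B}$ be the finite set of common zeros in (G3) for these seven landmarks.
Take $z\in\Gamma_T$ with $\bar z\notin\mathcal{B}$.
The three components of
\[
\chi(\eta):=C_zH\eta\times A_zC_z\eta
\]
vanish at the seven landmarks and at $\bar z$.
They cannot span the space in (G3), so $v^\top\chi$ is identically zero for some $v\neq0$.

Let $(f_1,f_2)$ and $(g_1,g_2)$ be the coordinates of $\Pi_vC_zH\eta$ and $\Pi_vA_zC_z\eta$ in a basis of $v^\perp$.
These are linear forms in $\eta$ with $f_1g_2=f_2g_1$.
The forms $g_1,g_2$ are independent, because $A_zC_z$ has rank three.
Unique factorisation gives $(f_1,f_2)=a(g_1,g_2)$ for a scalar $a$.
Consequently, for some $h\in\R^4$,
\[
C_zH=aA_zC_z+vh^\top,\qquad \chi(\eta)=(h^\top\eta)\;v\times A_zC_z\eta .
\]
The factor $v\times A_zC_z\eta$ vanishes only on a line, which contains at most two of the seven landmarks.
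So $h^\top\eta_j=0$ for at least five of them, and $h=0$ by (G1).
Hence $C_zH=aA_zC_z$, and in particular $C_zH\bar z=0$.

Lemma \ref{lem:symmetry}(a) shows that $H$ is a non-zero multiple of $I_4$.
Then $A_z$ is a multiple of $I_3$ for each $z$ as above.
By \eqref{eq:same} and continuity, $C_z\eta_j'\times C_z\eta_j=0$ for all $j\in\calI$ and all $z\in\Gamma_T$.
If $\eta_j'\not\simeq\eta_j$, this places $\Gamma_T$ in the line joining them, which is impossible.
As $i$ was arbitrary, the map is determined.

\emph{Step 3: the observer.}
For $\eta'=(\eta_j')_{j\in\calI}$, let $\Psi(t,\eta')$ be the positive semi-definite $9\times9$ matrix of the quadratic form
\[
A\mapsto\sum_{j\in\calI}|C_{x(t)}\eta_j'\times Ay_j(t)|^2 .
\]
The function $\psi_i(t,\eta'):=\int_0^t\det\Psi(s,\eta')\,ds$ is a polynomial of fixed degree in at most $36$ variables $\eta'$.
Its coefficients are integrals of known continuous signals.
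We take these coefficients, for each $i$, together with $\hat P$ as the observer state.
The output is a zero of $\psi_i(t,\cdot)$ in $(\RP^3)^{\calI}$ that satisfies (G1).
The true landmarks always form such a zero.

At any such zero, $\det\Psi(s,\eta')=0$ for all $s\le t$, so \eqref{eq:same} holds on $\Gamma_t$ with non-zero matrices $A_x$.
Suppose that some $A_x$ is singular.
The kernel of $A_xC_x$ lies in a plane, so it contains at most three of $\eta_1,\dots,\eta_8$.
For the other five or more indices, $C_x\eta_j'$ lies in the range of $A_x$.
These $\eta_j'$ are then coplanar, contrary to (G1).
Thus every $A_x$ is invertible, and Steps 1 and 2 show that the output is exact when $\Gamma_t$ is not planar.
\end{proof}

\begin{proof}[Proof of (b)]
We use standard facts about curves of genus one (see \cite[Chapter IV]{hartshorne}).
A smooth complete intersection $E$ of two quadrics in $\mathbb{CP}^3$ is an irreducible non-planar curve of degree four and genus one.
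A choice of origin makes $E$ a group, and two divisors of equal degree are linearly equivalent exactly when their sums in this group agree.
A divisor class of degree three has a three-dimensional space of sections, which embeds $E$ as a plane cubic.
If $E$ and its origin are real, then the identity component of its real points is a compact connected one-dimensional Lie group, and so is a circle.

By adding landmarks and using Fubini's theorem, we may assume that $n=7$.
For almost every map, the eight points $\bar0,\eta_1,\dots,\eta_7$ lie on exactly a pencil of quadrics, these quadrics meet in a smooth real curve $E$, and $3\eta_j\neq0$ for all $j$ in the group with origin $\bar0$.
Indeed, these conditions are Zariski-open, and they hold for seven general points of any one such curve through $\bar0$.
Choose a real point $\tau\in E$ of order three, and use the group law to define
\[
\eta_j':=\eta_j+\tau .
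\]
Then $\eta_j'$ is real and differs from both $\eta_j$ and $\bar0$.

Let $\Lambda$ be a plane section of $E$, and let $z\in\R^3$ satisfy $\bar z\in E$.
The projection $C_z$ restricts to the embedding of $E$ given by the class $\Lambda-\bar z$ of degree three.
Translation by $\tau$ changes the sum of a divisor of degree three by $3\tau=0$, so it preserves this class.
The maps $\eta\mapsto C_z\eta$ and $\eta\mapsto C_z(\eta+\tau)$ therefore come from two bases of the same space of sections.
Hence there is an invertible matrix $A_z$ with
\[
C_z\eta\simeq A_zC_z(\eta+\tau)
\]
for all $\eta\in E$ such that neither $\eta$ nor $\eta+\tau$ equals $\bar z$.

Fix four real points of $E$, different from $\bar0$ and $-\tau$, such that no three of their images under $C_0$ are collinear.
The same holds under $C_z$ for $z$ near $0$, and these four points determine $A_z$ up to scale.
So $A_z$ can be chosen real and continuous in $z$ near $0$.

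Let $\gamma$ be a smooth regular parametrisation of a real arc of $E$ with $\gamma(0)=0$.
Put $R=I_3$ and $x(t)=\gamma(\varepsilon\sin t)$, with $\varepsilon>0$ so small that $A_x$ is continuous along the path and the path avoids all $\eta_j$ and $\eta_j'$.
A plane meets $E$ in at most four points, so $\Gamma_T$ is non-planar for every $T>0$.
With $K'=KA_x$, one has $K'C_x\eta_j'\simeq KC_x\eta_j$ for all $j$ and all $t$.
\end{proof}

\section{Conclusion}

We have given an $\mathcal{O}(n)$ observer for visual SLAM that estimates landmarks of unknown type from every initial estimate at a prescribed exponential rate, under an excitation condition that is also necessary.
It covers the calibrated setting of \cite{source}.
It also allows an unknown, continuously varying camera matrix, provided that no quadric contains the anchors and the initial position, and the condition is then that the path is not planar.
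The explicit observer uses nine generic anchors.
The least number of generic landmarks that suffices on every non-planar path is eight, and we attain it only with an observer that solves polynomial systems.
All results assume exact measurements and the stated initial values of the auxiliary states.
The observer relies on integrated velocity and, in the uncalibrated case, on a stored first image, and its behaviour under noise has not been analysed here.

\end{document}
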